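\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\rt}{\tilde{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Distribution-Free Signal Detection in High Dimensions:\\
Beyond Covariance Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a known signal in a $p$-dimensional observation with unknown interference. For a signal drawn uniformly from the sphere, Robinson, Malinas and Hero analyzed an adaptive matched filter under a random matrix model and compared it with other filters based on covariance shrinkage. We construct a detector that needs no such model. For every realization of the training data and the interference, its false-alarm rate is exact and its detection rate has an estimate with a finite-sample error bound. It asymptotically matches every shrinkage filter of moderate variation, even one tuned with knowledge of the interference. For arbitrary clutter in thermal noise, we determine the power envelope of all detectors, linear or not. The same detector attains this envelope when given a predictive distribution that is accurate to $o(\sqrt p)$ nats. As a result, $n$ training vectors yield the known-distribution power over any class of $M$ interference laws with $\log M=o((n+1)\sqrt p)$. We show that this rate is sharp.
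\end{abstract}

\section{Introduction}

This paper concerns the problem of deciding whether a known unit vector $\mu\in\C^p$ is present in an observation $y\in\C^p$ when $p$ is large. The hypotheses are
\[
\begin{cases}
\fH_0: & y=d\\
\fH_1: & y=a\mu+d, \qquad (a\neq 0),
\end{cases}
\]
where the interference $d$ has an unknown distribution. A matrix $X=[x_1,\dots,x_n]$ of signal-free training data is also available.

The classical case is that of Gaussian interference with a known covariance matrix $R$. There one thresholds the modulus of
\[
T(\mu,R,y)=\mu'R^{-1}y/(\mu'R^{-1}\mu)^{1/2},
\]
where the prime denotes the conjugate transpose. An adaptive matched filter (AMF) substitutes an estimate for $R$, traditionally $S=XX'/n$ \cite{robey}. This choice performs badly when $n$ and $p$ are comparable. Stein's remedy \cite{stein} retains the eigenvectors of $S$ and alters its eigenvalues. The best alteration was identified by Ledoit and P\'ech\'e \cite{lp} and estimated by Ledoit and Wolf \cite{lw}.

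Robinson, Malinas and Hero \cite[Theorem~1]{rmh} brought this theory to detection. They take $\mu$ to be uniform on the sphere and the data to be of the form $R^{1/2}\omega$, where $\omega$ has i.i.d. entries with sixteen moments. They further assume that $R$ is well conditioned, that its spectrum converges, and that $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. Their theorem gives the limiting false-alarm rate of the Ledoit--Wolf AMF, an estimate of its detection rate, and its optimality among AMFs with a continuous limiting shrinkage function.

Later work has refined the random matrix theory \cite{latimer,dly,linpan} and has found the optimal shrinkage for a signal of unknown direction \cite{hotelling}. For a deterministic signal, a loading parameter has been optimized in \cite{ckp,loading}, with elliptical data allowed in \cite{ckp}. Polynomial shrinkage has been optimized for related regression problems in \cite{lili,krylov}. The optimality results in this literature posit a model for the data and compare rules within a spectral family. They do not say what survives when the model fails, or what the best detector can achieve in non-Gaussian interference.

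We answer both questions, keeping only the assumption that $\mu$ is uniform. Our detector adds a little known noise to $y$ and uses that noise as a pilot to choose a filter. Our contributions are three. First, versions of all three conclusions of \cite{rmh} hold for arbitrary $X$ and $d$, which need not be related to each other. Second, when $d$ contains thermal noise, we find the asymptotic power envelope of \emph{all} detectors with no structural condition on the rest of $d$. Our detector attains it from a reference distribution that may be wrong by $o(\sqrt p)$ nats. Third, we show that the scale $\sqrt p$ is sharp. To our knowledge these results are new.

Several ingredients come from elsewhere. Exact calibration through the randomness of $\mu$ is an instance of the conditional randomization test \cite{crt}, whose most powerful form for a known model is studied in \cite{kr}. Random signals play a similar role in universal decoding \cite{fl}. Correlating a filter with injected noise is the device behind Monte Carlo SURE \cite{mcsure} and denoising score matching \cite{vincent}. Eigenvalues are estimated from data outside the training set in \cite{lam}. Score nonlinearities are classical in locally optimum detection \cite{kassam}. Other tools are credited where they are used.

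\section{Assumptions and Main Result}

A standard normal vector will mean a circularly symmetric complex Gaussian vector with identity covariance, unless we say it is real. We write $\KL$ for relative entropy in nats. Our one standing assumption is (H6) of \cite{rmh}:
\begin{itemize}
\item[(A1)] $\mu$ is uniform on the unit sphere of $\C^p$ and is independent of $(X,d)$.
\end{itemize}
The comparison with all detectors uses a second assumption:
\begin{itemize}
\item[(A2)] $d=c+\sigma w$, where $\sigma>0$, $w$ is standard normal and independent of $(X,c)$, and $\E\|c\|^2<\infty$.
\end{itemize}
The joint law of $X$ and the clutter $c$ is otherwise arbitrary, and no bound below depends on $\E\|c\|^2$.

\begin{definition}
A \emph{detector} is a measurable function $\phi(X,\mu,y)\in[0,1]$, the probability of deciding $\fH_1$, that is unchanged when $\mu$ is multiplied by a unit scalar. Its conditional false-alarm and detection rates are
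\[
p_0(\phi)=\E[\phi(X,\mu,d)\mid X,d],\qquad
p_1(\phi)=\E[\phi(X,\mu,a\mu+d)\mid X,d].
\]
Its \emph{power} is $\E p_1(\phi)$.
\end{definition}
\noindent The phase condition expresses that the phase of $a$ is unknown, and it lets us take $a>0$. The rates in \cite{rmh} are conditioned on $(\mu,X)$ instead. Corollary~\ref{cor:linear} covers that form as well.

We fix a level $\alpha\in(0,1)$. With $Z$ a standard normal scalar, let
\[
\beta(r,\alpha)=\Pr\left[|Z+r|^2>\log(1/\alpha)\right].
\]
This function is increasing and $1$-Lipschitz in $r\ge0$ and concave in $\alpha$. We extend it by continuity to $r=\infty$ and $\alpha\in\{0,1\}$.

Let $q_X$ be the conditional law of $d$ given $X$. For $t>0$ its \emph{smoothed score} is
\[
\psi_t(u)=t^{-1}\,\E[\,u-d\mid X,\ d+\sqrt t z=u\,],
\]
where $z$ is standard normal and independent of $(X,d)$. Equivalently, $\psi_t$ is $-\partial/\partial\bar u$ of the logarithm of the conditional density of $d+\sqrt tz$. Under (A2) this second description also defines $\psi_0$, and we put
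\[
\nu_*=\|\psi_0(d)\|/\sqrt p .
\]
A \emph{reference} is any law $\hat q_X$ on $\C^p$ with finite second moment that the user computes from $X$. We write $\hat\psi_t$ for its smoothed score and
\[
D=\E\,\KL(q_X\|\hat q_X)
\]
for its error, which may be infinite. The \emph{default reference} is the standard normal law.

\begin{definition}\label{def:det}
Choose a reference and an integer $K$ with $p^{1/8}\le K\le\sqrt p$. Set
\begin{equation}\label{eq:eps}
\eps=(K/\sqrt p)^{1/3},\qquad t_0=\eps/\sqrt p,
\qquad\text{so that}\qquad K/(t_0p)=\eps^2,\quad \eps\ge p^{-1/8}.
\end{equation}
Let $U$ be a unitary matrix of eigenvectors of $S$, ordered by eigenvalue (with $S=0$ if $n=0$). Split its columns into $K$ consecutive \emph{bands} whose sizes $m_1,\dots,m_K$ differ by at most one. Let $P_k$ be the orthogonal projection onto the $k$th band.

Independently of the data and of each other, draw $t$ uniformly from $[t_0,2t_0]$ and standard normal vectors $z,\zeta,\xi\in\C^p$. Put $\ty=y+\sqrt t z$ and $g=\|\xi\|\mu$. Let $\Pi$ be the orthogonal projection onto
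\[
V=\operatorname{span}\{P_1\ty,\dots,P_K\ty,\hat\psi_t(\ty)\},
\]
and define
\[
h=\Pi(z+\zeta),\qquad \hat T=g'h/\|h\|,\qquad \hat\nu=\|h\|/\sqrt{tp}.
\]
The \emph{dithered matched filter} $\hat\phi$ decides $\fH_1$ when $|\hat T|^2>\log(1/\alpha)$.
\end{definition}
\noindent With the default reference, $\hat\psi_t(\ty)$ is a multiple of $\ty$. Then $\hat\phi$ is a shrinkage filter whose $K$ weights are learned from the test vector itself.

Our main theorem is the following. In limit statements, $p\to\infty$ with $a$, $\alpha$ and $\sigma$ fixed, and $n$ may depend on $p$ in any way.

\begin{thm}\label{thm:main}
Suppose (A1) holds, and let $\hat\phi$ be the dithered matched filter with any reference.
\begin{itemize}
\item[(i)] (False-alarm rate) $p_0(\hat\phi)=\alpha$ for every value of $(X,d)$.
\item[(ii)] (Detection rate) There is an absolute constant $C$ such that, under $\fH_1$ and for every fixed value of $(X,d)$,
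\[
\E\left|\Pr\left[|\hat T|^2>\log(1/\alpha)\mid\hat\nu\right]-\beta(a\hat\nu,\alpha)\right|\le Ca\eps .
\]
\item[(iii)] (Optimality among shrinkage filters) Let $\eps\to0$. Let $\phi$ be a test $|T(\mu,\rt,y)|^2>\tau$, where the positive-definite matrix $\rt$ and the threshold $\tau\ge0$ may depend on both $X$ and $d$, and $\|\rt\|+\|\rt^{-1}\|=O_P(1)$. Assume one of the following:
\begin{itemize}
\item[(a)] $\rt=U\operatorname{diag}(\delta_1,\dots,\delta_p)U'$ with $\sum_j|\delta_{j+1}-\delta_j|=o_P(K)$;
\item[(b)] $\rt$ depends only on $X$, and $\|\rt-\delta(S)\|_{\mathrm{Fro}}^2=o_P(p)$ for a fixed continuous function $\delta$ bounded above and below by positive constants; moreover $\tr S=O_P(p)$ and $\|\E[dd'\mid X]\|=O_P(1)$.
\end{itemize}
If $p_0(\phi)\le\alpha+o_P(1)$, then $p_1(\phi)\le p_1(\hat\phi)+o_P(1)$.
\item[(iv)] (Optimality among all detectors) Suppose (A2) holds and $D\le K$. Then, for every detector $\phi$,
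\[
\E p_1(\hat\phi)\ge\E\beta(a\nu_*,\alpha)-C\eps
\qquad\text{and}\qquad
\E p_1(\phi)\le\E\beta(a\nu_*,p_0(\phi))+C\eps,
\]
where $C$ depends only on $a$ and $\sigma$. In particular, no detector with $p_0(\phi)\le\alpha$ exceeds the power of $\hat\phi$ by more than $2C\eps$, even if it is designed for the true law of $(X,d)$.
\end{itemize}
\end{thm}

Case (a) contains every well-conditioned monotone shrinkage rule. Case (b) is the asymptotically admissible class of \cite{rmh}. If $\nu_*$ converges in probability to a constant, then concavity of $\beta(r,\cdot)$ shows that the comparison in (iv) holds asymptotically under the weaker constraint $\E p_0(\phi)\le\alpha$.

Our first corollary gives the conclusions of \cite[Theorem~1]{rmh} for $\hat\phi$, with their original conditioning. It needs four moments, no limiting spectrum and no condition on $p/n$.

\begin{cor}\label{cor:linear}
Assume (A1). Let $d=R^{1/2}\omega$ be independent of $X$, where the entries of $\omega$ are i.i.d. with mean zero, unit variance and bounded fourth moment. Suppose that $\|R\|+\|R^{-1}\|=O(1)$ and $\tr S=O_P(p)$. Use the default reference and let $\eps\to0$. Write $\bar p_i(\phi)$ for the probability of deciding $\fH_1$ under $\fH_i$, given $(\mu,X)$. Then
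\[
\bar p_0(\hat\phi)=\alpha+o_P(1),\qquad
\bar p_1(\hat\phi)=\beta(a\hat\nu,\alpha)+o_P(1).
\]
Moreover, Theorem~\ref{thm:main}(iii)(b) holds for nonrandom thresholds with $\bar p_i$ in place of $p_i$.
\end{cor}

The second corollary applies part (iv) to a non-Gaussian random matrix model in which neither the spectrum nor the law of the entries is known.

\begin{cor}\label{cor:rmt}
Assume (A1) and $p/n\to\gamma\in(0,\infty)$. Let $d=x_{n+1}$ and
\[
x_j=O\operatorname{diag}(r_1,\dots,r_p)O'\omega_j+\sigma w_j,\qquad 1\le j\le n+1.
\]
Here $O$ is Haar unitary, the $w_j$ are standard normal, the entries of the $\omega_j$ have a common law $F$, and all of these are independent. Suppose $0\le r_i\le C_0$ and $\int|\omega|^4\,dF\le C_0$. Let $\ell\le n$ satisfy $\ell/(\sqrt p\log p)\to\infty$. There is a dithered matched filter, not depending on $(r,F)$, with the following property. Up to an error that tends to zero uniformly in $(r,F)$, it is as powerful as every detector that knows $(r,F)$, uses the training vectors $x_1,\dots,x_{n-\ell}$, and has $p_0\le\alpha$.
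\end{cor}

\begin{rem}
The gain over shrinkage can be arbitrarily large within the model of \cite{rmh}. Take all $r_i=(1-\sigma^2)^{1/2}$ and $F$ uniform on $\{\pm1,\pm\sqrt{-1}\}$. The covariance is the identity, so no AMF built from $X$ has limiting power above $\beta(a,\alpha)$. On the other hand, $\nu_*^2$ converges to the Fisher information of one coordinate. That information is asymptotic to $\sigma^{-2}$ as $\sigma\to0$.
\end{rem}

Our last result shows that the scale $\sqrt p$ belongs to the problem. For a law $P$ of $d$, let $\operatorname{Pow}(P)$ be the supremum of the power under $P$ over all detectors with $p_0\le\alpha$.

\begin{thm}\label{thm:sharp}
Assume (A1). Let $x_1,\dots,x_n,d$ be i.i.d. with an unknown law from a class $\mathcal P$ of $M$ laws, each satisfying (A2) with $\sigma=1$.
\begin{itemize}
\item[(i)] If $\log M=o((n+1)\sqrt p)$, then a dithered matched filter satisfies
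$\max_{P\in\mathcal P}\{\operatorname{Pow}(P)-\E_Pp_1(\hat\phi)\}\to0$.
\item[(ii)] Suppose $\log(n+1)=o(p)$. For every $\kappa>0$ there is $c_0>0$ with the following property. For all large $p$ there is a class with $\log M\le\kappa(n+1)\sqrt p$ on which every detector with $\max_{P\in\mathcal P}\E_Pp_0(\phi)\le\alpha$ satisfies
$\max_{P\in\mathcal P}\{\operatorname{Pow}(P)-\E_Pp_1(\phi)\}\ge c_0$.
\end{itemize}
\end{thm}

\begin{rem}
Assumption (A1) is used in an essential way. The exact level in Theorem~\ref{thm:main}(i) is an average over $\mu$, and is not a guarantee for each fixed signal. The default detector is simple to compute, but the mixture references used for Corollary~\ref{cor:rmt} and Theorem~\ref{thm:sharp} need not be. We do not claim that the exponent $1/3$ in \eqref{eq:eps} is optimal.
\end{rem}

\section{Proofs}

We assume (A1) throughout. Thus $g$ is standard normal and $\mu=g/\|g\|$. We often use the fact that shifting a standard normal vector by an independent vector $e$ changes their joint law by $\E\|e\|^2$ in relative entropy. Pinsker's inequality then bounds the change in total variation. We also note that
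\begin{equation}\label{eq:norm}
\E\|\mu-g/\sqrt p\|^2\le\E(1-\|g\|^2/p)^2=1/p .
\end{equation}

Our first lemma explains the dither. Under $\fH_1$ the signal and the dither enter $\ty$ in the same way, so a filter's response to one reveals its response to the other. No smoothness of the filter is required. Put
\[
\eta=a/\sqrt{tp},\qquad \rho=(1+\eta^2)^{-1/2},\qquad t_1=t+a^2/p=t/\rho^2 .
\]
By \eqref{eq:eps}, $\eta\sqrt K\le a\eps$.

\begin{lem}\label{lem:pilot}
Fix $X$, $d$ and $t$. Under $\fH_1$, the law of $(\ty,h,g)$ is within $Ca\eps$ in total variation of the law given by
\begin{equation}\label{eq:dec}
\ty=d+\sqrt{t_1}\,z_1,\qquad h=\Pi(\rho z_1+\zeta),\qquad g=\rho(g_1+\eta z_1).
\end{equation}
Here $z_1,g_1,\zeta$ are independent and standard normal, $\Pi$ is computed from $\ty$ as before, and $C$ is absolute.
\end{lem}
\begin{proof}
Let $e=a(\mu-g/\sqrt p)/\sqrt t$, $z^\circ=z+e$ and $\zeta^\circ=\zeta-e$. Then
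\[
\ty=d+\sqrt t(z^\circ+\eta g),\qquad h=\Pi(z^\circ+\zeta^\circ).
\]
By \eqref{eq:norm}, treating $g,z^\circ,\zeta^\circ$ as independent standard normal vectors costs $2\E\|e\|^2\le2\eta^2$ in relative entropy. We do so and drop the superscripts.

The vectors $z_1=\rho(z+\eta g)$ and $g_1=\rho(g-\eta z)$ are independent and standard normal. They give the formulas for $\ty$ and $g$ in \eqref{eq:dec}, together with
\[
h=\Pi(\rho z_1+\zeta-\rho\eta\Pi g_1).
\]
The projection $\Pi$ depends only on $z_1$ and has rank at most $K+1$. Removing the shift $\rho\eta\Pi g_1$ from $\zeta$ therefore costs at most $\eta^2(K+1)$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{prop}\label{prop:power}
The bound in Theorem~\ref{thm:main}(ii) holds. Moreover, with $\nu_1=\|\Pi z_1\|/\sqrt{t_1p}$ computed under \eqref{eq:dec},
\begin{equation}\label{eq:power}
\left|p_1(\hat\phi)-\E[\beta(a\nu_1,\alpha)\mid X,d]\right|\le Ca\eps .
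\end{equation}
\end{prop}
\begin{proof}
Work under \eqref{eq:dec} and let $v=h/\|h\|$. Since $\rho\Pi z_1=h-\Pi\zeta$ and $\eta\|h\|=a\hat\nu$, the conjugate of $\hat T$ is
\[
v'g=\rho\,v'g_1+a\hat\nu-\eta\,v'\Pi\zeta .
\]
Given $(t,z_1,\zeta)$, the variable $v'g_1$ is standard normal. Scaling it by $\rho$ changes its law by at most $1-\rho^2\le\eta$ in total variation. Hence the conditional probability of deciding $\fH_1$ is within $\eta(1+\|\Pi\zeta\|)$ of $\beta(a\hat\nu,\alpha)$. Also, since $a\nu_1=\eta\rho\|\Pi z_1\|$,
\begin{equation}\label{eq:nu}
|a\hat\nu-a\nu_1|\le\eta\|\Pi\zeta\|.
\end{equation}
Both errors have mean at most $Ca\eps$, because $\E\|\Pi\zeta\|^2\le K+1$. This proves both assertions under \eqref{eq:dec}.

Lemma~\ref{lem:pilot} transfers them to the true law. For Theorem~\ref{thm:main}(ii), we use that its left side is the supremum over $|f|\le1$ of the expectation of the bounded variable
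$f(\hat\nu)\{\mathbf 1[|\hat T|^2>\log(1/\alpha)]-\beta(a\hat\nu,\alpha)\}$.
\end{proof}

We next bound the power of an arbitrary detector. The key fact is that, whatever the clutter, the posterior uncertainty about the thermal noise is spread over many directions. The quantity $\E\tr\Gamma^2$ below is known from the derivative of the minimum mean-square error; see \cite{gwsv} for the scalar case. Related overlap bounds are usually proved after averaging over a perturbation of the model \cite{barbier}. We need one at a fixed noise level.

\begin{lem}\label{lem:cov}
Let $c$ be any random vector in $\mathbb R^m$, and let $w$ be an independent real standard normal vector. Then $\Gamma=\operatorname{Cov}(w\mid c+w)$ satisfies $\E\tr\Gamma^2\le5m^{3/2}$.
\end{lem}
\begin{proof}
Let $\hat w=\E[w\mid c+w]$ and $\Delta=w-\hat w$. Differentiating Bayes' formula shows that the Jacobian of $\hat w$ with respect to $c+w$ is $I-\Gamma$. So for fixed $c$, the Jacobian of $\Delta$ with respect to $w$ is $\Gamma$. By Jensen's inequality, $\|\Delta\|$ and $\tr\Gamma$ have moments of all orders. Gaussian integration by parts gives
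\[
\E\left[\|\Delta\|^2(\|w\|^2-m)\right]
=2\,\E[w'\Gamma\Delta]=2\,\E[\Delta'\Gamma\Delta]=2\,\E\tr\Gamma^2 .
\]
The middle step uses that $\hat w$ and $\Gamma$ are functions of $c+w$, and that $\E[\Delta\mid c+w]=0$. Finally, $\E\|\Delta\|^4\le16\E\|w\|^4\le48m^2$ and $\E(\|w\|^2-m)^2=2m$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

We will apply this lemma conditionally on $X$, after identifying $\C^p$ with $\mathbb R^{2p}$ and rescaling. Let $\phi_*$ be the detector that decides $\fH_1$ when $|g'v|^2>\log(1/\alpha)$, where $v$ is the unit vector along $\psi_0(y)$. (Use any fixed unit vector if $\psi_0(y)=0$.) Its conditional false-alarm rate is identically $\alpha$.

\begin{prop}[The power envelope]\label{prop:env}
Under (A2), every detector satisfies
\[
\E p_1(\phi)\le\E\beta(a\nu_*,p_0(\phi))+Cp^{-1/8},
\]
and $\E p_1(\phi_*)\ge\E\beta(a\nu_*,\alpha)-Cp^{-1/8}$. The constant depends only on an upper bound for $a/\sigma$.
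\end{prop}
\begin{proof}
Rescale so that $\sigma=1$, and put $b=a/\sqrt p$. By \eqref{eq:norm}, replacing $y=c+w+a\mu$ by $c+w+bg$ costs at most $a^2/p$ in relative entropy.

Next compare the pairs $(g,w+bg)$ and $(g+bw,w)$. In each coordinate they are linear images of a standard normal pair under matrices of determinant one. Their relative entropy per coordinate is thus
\[
\left\|\begin{pmatrix}1&b\\0&1\end{pmatrix}^{-1}\begin{pmatrix}1&0\\b&1\end{pmatrix}\right\|_{\mathrm{Fro}}^2-2=b^4 ,
\]
for a total of $a^4/p$. So under $\fH_1$, the law of $(X,y,g)$ is within $Cp^{-1/2}$ in total variation of the law of
\begin{equation}\label{eq:dual}
(X,\ d,\ g+bw).
\end{equation}

We have $\psi_0(d)=\E[w\mid X,d]$. Let $\Delta=w-\psi_0(d)$ and $\Delta^\circ=\Delta\mathbf 1[\|\Delta\|\le3\sqrt p]$. The variable $e=(\|w\|-\sqrt p)_+$ satisfies $\E e^2\le1$ and $\|\Delta\|\le2\sqrt p+e+\E[e\mid X,d]$. Hence $\Pr[\Delta\ne\Delta^\circ]\le4/p$.

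Let $\Delta_1,\Delta_2$ be conditionally independent copies of $\Delta$ given $(X,d)$. The conditional $\chi^2$-divergence of $g+b\Delta^\circ$ from $g$ is
\[
\E\left[\exp\left(2b^2\re(\Delta_1^\circ)'\Delta_2^\circ\right)\mid X,d\right]-1
\le 2b^2e^{18a^2}\,\E\left[|\re\Delta_1'\Delta_2|\mid X,d\right].
\]
By Lemma~\ref{lem:cov}, $\E(\re\Delta_1'\Delta_2)^2\le Cp^{3/2}$, so the right side has mean at most $Cp^{-1/4}$. Total variation is bounded by the square root of the $\chi^2$-divergence. Therefore \eqref{eq:dual} is within $Cp^{-1/8}$ of
\[
(X,\ d,\ g+b\psi_0(d)).
\]

In this last experiment, condition on $(X,d)$. The third component is normal with mean $u=b\psi_0(d)$, and $\|u\|=a\nu_*$. A detector has size $p_0(\phi)$ when this mean is replaced by zero. Its power is unchanged if $u$ is given a uniform random phase. The likelihood ratio of that phase mixture is an increasing function of $|u'g|$. By the Neyman--Pearson lemma, the conditional power is at most $\beta(a\nu_*,p_0(\phi))$, with equality for $\phi_*$.
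\end{proof}

The last ingredient is one half of Verd\'u's mismatched estimation identity \cite{verdu}. We include the argument in our normalization.

\begin{lem}\label{lem:mis}
$\displaystyle\int_0^\infty\E\|(\psi_t-\hat\psi_t)(d+\sqrt tz)\|^2\,dt\le D$.
\end{lem}
\begin{proof}
Condition on $X$. Let $Y_s=sd+W_s$, where $W$ is a complex Brownian motion with $W_1$ standard normal. Let $f_s$ and $\hat f_s$ be the posterior means of $d$ given the path up to time $s$, under the priors $q_X$ and $\hat q_X$. By Girsanov's formula, the log-likelihood ratio of the two path laws up to time $s$ is, under $q_X$, a local martingale plus $\int_0^s\|f_u-\hat f_u\|^2du$. Localization, the data processing inequality and monotone convergence give
\[
\E\int_0^\infty\|f_s-\hat f_s\|^2ds\le\KL(q_X\|\hat q_X).
\]
For $s=1/t$, the sufficient statistic $tY_s$ has the law of $d+\sqrt tz$, and $f_s-\hat f_s=-t(\psi_t-\hat\psi_t)(tY_s)$. Change variables and average over $X$.
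\end{proof}

With these preparations we can prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $\fH_0$, the vector $h$ is almost surely nonzero and is independent of $g$ given $(X,d)$. So $\hat T$ is standard normal, which proves (i). Part (ii) is contained in Proposition~\ref{prop:power}.

\emph{Part (iii).} Put $A=\rt^{-1}$, $x=\tr A/p$ and $r=\|Ad\|/\sqrt p$. Both $x$ and $1/x$ are $O_P(1)$. Given $(X,d)$, the variable $\mu'A\mu$ has mean $x$ and variance at most $\|A\|^2/p$. Also $\mu'Ad=rZ\sqrt p/\|g\|$ with $Z$ standard normal. When $r>0$, it follows that $p_0(\phi)=\exp(-\tau x/r^2)+o_P(1)$. The constraint on $p_0(\phi)$ then forces $\tau x/r^2\ge\log(1/\alpha)-o_P(1)$. Under $\fH_1$ we have $\mu'Ay=\mu'Ad+a\mu'A\mu$, so
\begin{equation}\label{eq:amf}
p_1(\phi)\le\beta(ax/r,\alpha)+o_P(1).
\end{equation}
This inequality is trivial when $r=0$.

We claim that there is a matrix $B=\sum_kb_kP_k$, depending on $(X,d)$, with $b_k\ge0$ and
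\begin{equation}\label{eq:B}
\|B\|=O_P(1),\qquad \tr B/p\ge x-o_P(1),\qquad \|Bd\|/\sqrt p\le r+o_P(1).
\end{equation}
In case (a), let $b_k$ be the minimum of $1/\delta_j$ over the $k$th band. Then $\|Bd\|\le\|Ad\|$, and
\[
\tr(A-B)\le\lceil p/K\rceil\sum_j|\delta_{j+1}^{-1}-\delta_j^{-1}|=o_P(p).
\]
In case (b), let $A_0=\delta(S)^{-1}$. Then $\|A-A_0\|_{\mathrm{Fro}}^2=o_P(p)$, so $\tr(A-A_0)=o_P(p)$. Conditioning on $X$ also gives $\|(A-A_0)d\|^2=o_P(p)$. Form $B$ from $A_0$ by taking band minima. For any $L,u>0$, at most $\tr S/L$ eigenvalues of $S$ exceed $L$, and at most $L/u$ of the bands lying in $[0,L]$ have spectral width above $u$. Since $K\to\infty$ and $1/\delta$ is bounded and uniformly continuous on $[0,L]$, we get $\tr(A_0-B)=o_P(p)$. This proves \eqref{eq:B}.

Now work under \eqref{eq:dec}. Since $B\ty\in V$, we have $\|\Pi z_1\|\ge\re(z_1'B\ty)/\|B\ty\|$. Moreover,
\[
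\frac{z_1'B\ty}{p\sqrt{t_1}}
=\frac{\tr B}{p}+o_P(1)+\frac{\|Bd\|}{\sqrt p}\,O_P\big((t_1p)^{-1/2}\big),
\qquad
\frac{\|B\ty\|}{\sqrt p}\le\frac{\|Bd\|}{\sqrt p}+O_P(\sqrt{t_1}).
\]
Here $t_1\to0$ and $t_1p\to\infty$. So, with positive error terms,
\[
\nu_1\ge\frac{x-o_P(1)}{r+o_P(1)}-o_P(1).
\]
The map $(x,r)\mapsto\beta(ax/r,\alpha)$ is uniformly continuous on $[1/L,L]\times[0,\infty)$ for each $L$. Thus \eqref{eq:power} gives $p_1(\hat\phi)\ge\beta(ax/r,\alpha)-o_P(1)$. Together with \eqref{eq:amf}, this proves (iii).

\emph{Part (iv).} The bound for $\phi$ is Proposition~\ref{prop:env}, since $\eps\ge p^{-1/8}$. For $\hat\phi$ we start from \eqref{eq:power}. Under \eqref{eq:dec} we have $\ty-c=\sigma w+\sqrt{t_1}z_1$. Gaussian regression gives
\[
z_1=\frac{\sqrt{t_1}}{\sigma^2+t_1}(\ty-c)+e .
\]
Given $t$, the residual $e$ is normal with covariance at most $I$ and is independent of $(X,c,\ty)$. Consequently,
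\[
\E\left|\nu_1-\frac{\|\Pi(\ty-c)\|}{(\sigma^2+t_1)\sqrt p}\right|
\le\Big(\frac{K+1}{t_0p}\Big)^{1/2}\le2\eps .
\]

Centered normal laws on $\C^p$ with covariances $sI$ and $(s+u)I$ are within $u\sqrt p/s$ in total variation. We may therefore replace $t_1$ by $t$, both in the law of $\ty-c$ and in the denominator above, at a cost of $Cp^{-1/2}$. This yields
\begin{equation}\label{eq:low}
\E p_1(\hat\phi)\ge\E\beta\big(a\|\Pi\theta\|/\sqrt p,\alpha\big)-C\eps,
\qquad \theta=\frac{\ty-c}{\sigma^2+t},
\end{equation}
where from now on $\ty=d+\sqrt tz$.

We have $\E[\theta\mid X,t,\ty]=\psi_t(\ty)$. Let $\Pi_1$ be the projection onto the span of $\hat\psi_t(\ty)$, which is contained in $V$. Omitting the argument $\ty$,
\[
\|\Pi\theta\|\ge\|\Pi_1\theta\|
\ge\|\psi_t\|-\|\psi_t-\hat\psi_t\|-\|\Pi_1(\theta-\psi_t)\| .
\]
Since $t$ is uniform on an interval of length $t_0$, Lemma~\ref{lem:mis} gives
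\[
\E\|\psi_t-\hat\psi_t\|^2\le D/t_0\le\eps^2p .
\]
The projection $\Pi_1$ is a function of $(X,t,\ty)$ and has real rank at most two. Lemma~\ref{lem:cov} and the bound $\|\Gamma\|\le(\tr\Gamma^2)^{1/2}$ thus give
\[
\E\|\Pi_1(\theta-\psi_t)\|^2\le Cp^{3/4}\le C\eps^2p .
\]
As $\beta$ is Lipschitz in its first argument, \eqref{eq:low} becomes
\begin{equation}\label{eq:low2}
\E p_1(\hat\phi)\ge\E\beta\big(a\|\psi_t(d+\sqrt tz)\|/\sqrt p,\alpha\big)-C\eps .
\end{equation}

For each $t$, the interference $d+\sqrt tz$ satisfies (A2) with noise variance $\sigma^2+t$, and its score is $\psi_t$. By Proposition~\ref{prop:env}, the expectation on the right of \eqref{eq:low2} is at least the power of $\phi_*$ in this interference, less $C\eps$. That power differs from $\E p_1(\phi_*)$ by at most $2t_0\sqrt p/\sigma^2=2\eps/\sigma^2$. The lower bound for $\E p_1(\phi_*)$ in Proposition~\ref{prop:env} completes the proof.
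\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $\bar\delta_k=\tr(P_kR)/m_k$ and $\bar R=\sum_k\bar\delta_kP_k$. We first show that, under either hypothesis,
\begin{equation}\label{eq:equiv}
\hat T=T(\mu,\bar R,y)+o_P(1),\qquad \hat\nu^2=\tr(\bar R^{-1})/p+o_P(1).
\end{equation}
The fourth-moment bound gives $\operatorname{Var}(\|P_kd\|^2\mid X)\le Cm_k$. We also have $\sum_k1/m_k\le2K^2/p\to0$ and $t\to0$. By Chebyshev's inequality and a union bound, $\|P_k\ty\|^2=m_k\bar\delta_k(1+o_P(1))$ uniformly in $k$. In addition, $\E|\ty'P_k(z+\zeta)-\sqrt t\,m_k|^2\le Cm_k$. Hence
\[
\|h-\sqrt t\,\bar R^{-1}\ty\|^2
=\sum_k\frac{\big|\ty'P_k(z+\zeta)-\sqrt t\,\|P_k\ty\|^2/\bar\delta_k\big|^2}{\|P_k\ty\|^2}
=O_P(K)+o_P(tp)=o_P(tp).
\]
Since $\|\bar R^{-1}\ty\|^2=(1+o_P(1))\tr\bar R^{-1}$, this proves the claim about $\hat\nu$. It also shows that the unit vectors $v$ and $\bar v$ along $h$ and $\bar R^{-1}\ty$ satisfy $\|v-\bar v\|=o_P(1)$.

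Both vectors lie in $V$, and under \eqref{eq:dec} both are independent of $g_1$. So
\[
|g'(v-\bar v)|\le\|v-\bar v\|\,(O_P(1)+a\nu_1)=o_P(1)
\]
by \eqref{eq:nu}. Lemma~\ref{lem:pilot}, with $a=0$ under $\fH_0$, transfers this to the true law. Finally, $g'\bar v=T(\mu,\bar R,y)+o_P(1)$, because $\sqrt t\,\mu'\bar R^{-1}z=o_P(1)$ and $\mu'\bar R^{-1}\mu=\tr(\bar R^{-1})/p+o_P(1)$. This proves \eqref{eq:equiv}.

To exchange the conditioning we use the two-copy argument of \cite{df}. Consider an AMF whose inverse covariance estimate $A$ depends only on $X$, with $\|A\|+\|A^{-1}\|=O_P(1)$. For an independent copy $d_2$ of $d$,
\[
\|Ad\|^2/p=\tr(ARA)/p+o_P(1),\qquad d'A^2d_2/p=o_P(1).
\]
So, given $(X,d,d_2)$, the variables $\mu'Ad$ and $\mu'Ad_2$ are asymptotically independent normals with a variance that depends only on $X$. Also $\mu'A\mu=\tr A/p+o_P(1)$. It follows that, for some functions $\pi_i$,
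\[
p_i=\pi_i(X)+o_P(1),\qquad
\E[\bar p_i\mid X]=\pi_i(X)+o_P(1),\qquad
\E[\bar p_i^{\,2}\mid X]=\pi_i(X)^2+o_P(1).
\]
Hence $\bar p_i=p_i+o_P(1)$. The same holds for $\hat\phi$ by \eqref{eq:equiv}, since normal laws put no mass on circles. The corollary now follows from Theorem~\ref{thm:main}(i)--(iii) and the formula for $\hat\nu$ in \eqref{eq:equiv}.
\end{proof}

The references in the two remaining proofs are predictive distributions of Bayes mixtures, analyzed by the chain rule as in \cite{yb}.

\begin{proof}[Proof of Corollary~\ref{cor:rmt}]
We first discretize the model. Round each $r_i$ to a multiple of $p^{-1/2}$. Replace an entry $\omega$ by $0$ if $|\omega|>\sqrt p$. Otherwise, if $2^j\le1+|\omega|<2^{j+1}$, round it to a square grid of mesh $2^{3j/2}p^{-1/2}$. This uses $O(p)$ points and has mean square error $O(1/p)$. Then round the probabilities of these points down to multiples of $p^{-3}$, and move the remaining mass to $0$. That adds a mean square error of $O(1/p)$.

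There are $\exp(O(p\log p))$ rounded models. The true and rounded $p\times(n+1)$ clutter matrices can be coupled with mean squared Frobenius distance $O(p)$. After the thermal noise is added, the relative entropy between the two models is therefore $O(p)$. So the true law $P$ of $(x_1,\dots,x_{n+1})$ and the uniform mixture $\bar P$ of the rounded models satisfy $\KL(P\|\bar P)\le Cp\log p$.

Draw $J$ uniformly from $\{n-\ell,\dots,n\}$, and use $(J,x_1,\dots,x_J)$ as the training data. The proof of Theorem~\ref{thm:main}(iv) does not depend on the shape of $X$, so it applies here. Take as reference the $\bar P$-conditional law of $x_{J+1}$ given $x_1,\dots,x_J$. By exchangeability and the chain rule,
\[
D\le\KL(P\|\bar P)/(\ell+1)\le Cp\log p/(\ell+1)=o(\sqrt p).
\]
Let $K$ be the least integer exceeding both this bound and $p^{1/8}$. Every competitor in the corollary is a detector for these training data, so Theorem~\ref{thm:main}(iv) gives the result.
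\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $N=n+1$ and $\bar P=M^{-1}\sum_{P\in\mathcal P}P^{\otimes N}$. For (i), let $\hat q_X$ be the average over $j=0,\dots,n$ of the $\bar P$-conditional law of $x_{j+1}$ given $x_1,\dots,x_j$. Convexity and the chain rule give
\[
D\le\KL(P^{\otimes N}\|\bar P)/N\le(\log M)/N .
\]
Apply Theorem~\ref{thm:main}(iv) with $K=\lceil\max\{p^{1/8},(\log M)/N\}\rceil$.

For (ii) we draw the clutter from a codebook whose rate is just below capacity. A detector that knows the codebook can decode the clutter and remove it. We will see that to any single detector for the whole class, the clutter looks Gaussian.

\emph{Construction.} Fix a small $s\in(0,1)$, to be chosen later. Let $\varphi$ be the centered normal density with covariance $(1+s)I$. Put
\[
I_s=p\log(1+s),\qquad \imath(c,u)=I_s+\frac{\|u\|^2}{1+s}-\|u-c\|^2 .
\]
Thus $e^{\imath(c,\cdot)}\varphi$ is the density of $c+w$ for fixed $c$. If $c$ is centered normal with covariance $sI$, then $\imath(c,c+w)-I_s$ is a sum of $p$ i.i.d. centered terms with fourth moments $O(s^2)$. Hence
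\begin{equation}\label{eq:four}
\E|\imath(c,c+w)-I_s|^4\le Cp^2s^2 .
\end{equation}
Let $L=\lceil\exp(I_s-\kappa\sqrt p/2)\rceil$ and $M=\lfloor\exp(\kappa N\sqrt p)\rfloor$. A random codebook $\mathcal C$ consists of $L$ independent copies of $c$. Let $P_{\mathcal C}$ be the density of a uniformly chosen codeword plus $w$. We form $\mathcal P$ from $M$ independent codebooks.

\emph{Known codebook.} Decode $u$ as the first codeword with $\imath(c,u)>I_s-\kappa\sqrt p/4$, and call the result $\hat c(u)$. This is Shannon's threshold decoder; see \cite{ppv}. By \eqref{eq:four}, the true codeword fails the threshold with probability at most $Cs^2/\kappa^4$. For any other codeword $e^{\imath}$ has mean one. So the decoding error probability, averaged over codebooks, is at most
\[
Cs^2/\kappa^4+L\exp(-I_s+\kappa\sqrt p/4)=Cs^2/\kappa^4+o(1).
\]
Define a detector like $\phi_*$, with $y-\hat c(y)$ in place of $\psi_0(y)$. It has $p_0=\alpha$. Under \eqref{eq:dual}, its filter is $w$ whenever decoding is correct. Therefore
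\begin{equation}\label{eq:known}
\operatorname{Pow}(P_{\mathcal C})\ge\beta(a,\alpha)-\operatorname{err}(\mathcal C)-o(1),
\end{equation}
where $\operatorname{err}(\mathcal C)$ is the decoding error probability and the $o(1)$ is uniform in $\mathcal C$.

\emph{Unknown codebook.} Let $Q=\E P_{\mathcal C}^{\otimes N}$. When the $N$ chosen codeword indices are distinct, the observations have density $\varphi^{\otimes N}$. Hence $Q\ge(1-N^2/L)\varphi^{\otimes N}$, and $N^2/L\to0$. The soft covering lemma \cite{hayashi,cuff} states that, for every $\lambda$,
\begin{equation}\label{eq:soft}
\E\|\bar P-Q\|_{\mathrm{TV}}
\le\Pr\left[\log(P_{\mathcal C}^{\otimes N}/Q)>\lambda\right]+\tfrac12(e^\lambda/M)^{1/2},
\end{equation}
where the ratio is evaluated at a sample $u_1,\dots,u_N$ from $P_{\mathcal C}$.

Write $P_{\mathcal C}(u_j)/\varphi(u_j)=e^{\imath_j}/L+r_j$, where the first term comes from the codeword that generated $u_j$. The other codewords are independent of $u_j$, so $\E r_j\le1$. Using $\log(e^x+r)\le x_++r$, we get for large $p$
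\[
\log(P_{\mathcal C}^{\otimes N}/Q)
\le\log2+\tfrac12\kappa N\sqrt p+\sum_j|\imath_j-I_s|+\sum_jr_j .
\]
By \eqref{eq:four} and the inequalities of Minkowski and Markov, the first sum exceeds $\kappa N\sqrt p/4$ with probability at most $Cs^2/\kappa^4$. The quantity $\log 2+\sum_jr_j$ exceeds $\kappa N\sqrt p/8$ with probability $o(1)$. Taking $\lambda=\frac78\kappa N\sqrt p$ in \eqref{eq:soft} gives
$\E\|\bar P-\varphi^{\otimes N}\|_{\mathrm{TV}}\le Cs^2/\kappa^4+o(1)$.

\emph{Conclusion.} We can now fix $M$ codebooks for which $\|\bar P-\varphi^{\otimes N}\|_{\mathrm{TV}}$ and the average of $\operatorname{err}(\mathcal C)$ are both at most some $\epsilon_1=Cs^2/\kappa^4+o(1)$. Suppose $\E_Pp_0(\phi)\le\alpha$ for all $P\in\mathcal P$. Then $\phi$ has level at most $\alpha+\epsilon_1$ in white Gaussian interference of variance $1+s$. By the Neyman--Pearson lemma with a random phase, its power there is at most $\beta(a/\sqrt{1+s},\alpha+\epsilon_1)$. Combining this with \eqref{eq:known},
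\[
\frac1M\sum_{P\in\mathcal P}\{\operatorname{Pow}(P)-\E_Pp_1(\phi)\}
\ge\beta(a,\alpha)-\beta\big(a/\sqrt{1+s},\alpha+\epsilon_1\big)-2\epsilon_1-o(1).
\]
The function $\beta$ is smooth near $(a,\alpha)$, and its derivative in the first argument is positive there. So the right side is at least $c_1s-Cs^2/\kappa^4-o(1)$ for some $c_1>0$. Choosing $s$ small enough proves (ii).
\end{proof}

\end{document}
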